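# Edgeworth expansions for simultaneous confidence tubes: curvature and the leave-one-out covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the coverage error of simultaneous confidence tubes for conditional Fréchet means, calibrated by the Gaussian multiplier bootstrap over a continuum of predictor values. For smooth kernels and bounded, smoothly generated responses, we obtain the entire term of order $1/(nh^p)$, with all its logarithmic factors, together with the bias terms. The remainder is smaller by a power of $n$. Ordinary local linear confidence bands are a special case. The expansion separates two covariance estimators that are equivalent to first order. At bandwidths of the mean squared error optimal order, robust bias correction with the leave-one-out covariance has coverage error $O(n^{-4/(p+4)}\log^3n)$. With the residual-based covariance, curvature produces an error of exact order $n^{-2/(p+4)}\log n$ whenever an explicit coefficient is nonzero. We also find the coverage-optimal bandwidth and a correction to the critical value that removes the whole second-order term.

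**Keywords:** Fréchet regression; coverage error; Edgeworth expansion; jackknife; Kac–Rice formula.

## 1 Introduction

Local Fréchet regression estimates the conditional mean of a response in a metric space by minimizing a weighted sum of squared distances (Petersen and Müller, 2019). For predictors and responses on Riemannian manifolds, Miyazaki and Im (2026) introduced Riemannian robust bias correction (RRBC). They proved that it gives asymptotically valid simultaneous confidence tubes with either a leave-one-out (LOO) or a residual-based covariance estimator.

Their simulations show large differences between these constructions, which first-order theory cannot explain. They conclude by asking for higher-order coverage expansions to guide the choice of covariance estimator and bandwidth. We give such an expansion for simultaneous inference.

For a single predictor value and a scalar response, coverage expansions are well developed (Hall, 1992; Calonico et al., 2018, 2022). Less is known for bands. The classical bounds of Hall (1991) and Neumann and Polzehl (1998) are of order $(nh)^{-1/2}$ up to logarithms. Coupling methods give upper bounds in much greater generality (Chernozhukov et al., 2014; Cattaneo et al., 2026), and arXiv:2612.45061 adjusts critical values for the effect of Studentization. Expansions for maxima of finitely many sample means appear in Koike (2024) and, with Studentization, in arXiv:2612.33613 and arXiv:2612.50355. A tube involves a continuum of nonlinear statistics whose correlations approach one. We know of no earlier expansion that identifies its complete term of order $1/(nh^p)$, even for scalar responses.

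Our expansion shows that the covariance estimator affects the polynomial rate of the coverage error. The bias correction involves an estimated Hessian and an estimated base point. On a curved manifold, their fluctuations change the variance by a relative amount of order $h^2$. The LOO covariance captures this change and the residual-based covariance does not. In examples of negative curvature, the omission cancels the entire polynomial advantage of bias correction over undersmoothing. The effect is absent for Euclidean responses. Li and Wu (2026) study a related contrast between jackknife and sandwich variances, in settings where remainders contribute at first order.

The proof compares two expected Euler characteristics, those of the sampling and bootstrap excursion sets. Such approximations are established for Gaussian fields (Taylor et al., 2005), and expected Euler characteristics of nearly Gaussian fields were expanded by Chamandy et al. (2008) and Kuriki and Matsubara (2023). The difficulty is that the available bound on the approximation error can be much larger than $1/(nh^p)$. We show that this error is nearly linear in small perturbations of the field, so that it cancels between the two distributions.

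Section 2 describes the tubes, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Problem Setting and Confidence Tubes

### 2.1 Problem setting

Let $\mathcal X$ and $\mathcal Y$ be complete connected Riemannian manifolds of dimensions $p$ and $q$. We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$ and target
$$m(x)=\operatorname*{argmin}_{o\in\mathcal Y}\ \mathbb E[d_{\mathcal Y}^2(Y,o)\mid X=x],\qquad x\in\mathcal X_0 .$$
Here $\mathcal X_0$ is a compact $p$-dimensional region whose boundary is Lipschitz or empty. Let $H_o(y)$ be the Hessian of $d_{\mathcal Y}^2(y,\cdot)/2$ at $o$. Set
$$A(x)=\mathbb E[H_{m(x)}(Y)\mid X=x],\quad \psi=A(x)^{-1}\operatorname{Log}_{m(x)}Y,\quad V(x)=\mathbb E[\psi^{\otimes2}\mid X=x].$$

### 2.2 Local linear and bias-corrected estimators

The procedures below are those of Miyazaki and Im (2026). Fix kernels $K_1,K_2$ and a bandwidth ratio $\rho>0$. Write $N=nh^p$ and $s_i=h^{-1}\operatorname{Log}_xX_i$.

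The weight $\omega_i$ is $K_1(|s_i|)$ times an affine function of $s_i$. The weight $\omega_i^b$ is $K_2(|s_i|/\rho)$ times a quadratic function of $s_i$. They are determined by
$$\sum_i\omega_i(1,s_i)=(1,0),\qquad \sum_i\omega_i^b(1,s_i)=0,\qquad \sum_i(\omega_i-\omega_i^b)s_i^{\otimes2}=0 .$$
The uncorrected estimator $\hat m_{\rm us}(x)$ minimizes $\sum_i\omega_id_{\mathcal Y}^2(Y_i,\cdot)$. The RRBC estimator is
$$\hat m_{\rm rbc}=\operatorname{Exp}_{\hat m_{\rm us}}(-\hat B),\qquad \hat B=\hat A^{-1}\sum_i\omega_i^b\operatorname{Log}_{\hat m_{\rm us}}Y_i,\qquad \hat A=\sum_i\omega_iH_{\hat m_{\rm us}}(Y_i).$$
We let $\star\in\{{\rm us},{\rm rbc}\}$ and put $r=2$ or $r=4$, respectively.

### 2.3 Covariance constructions and calibration

Both covariance estimators have the form $\hat\Omega=N\sum_id_i^{\otimes2}$. The LOO construction uses $d_i=-\operatorname{Log}_{\hat m_\star}\hat m_\star^{(-i)}$, where observation $i$ is deleted. The residual-based construction uses
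$$d_i=\Pi\hat A^{-1}\big(\omega_iR_{1i}-\mathbb 1\{\star={\rm rbc}\}\,\omega_i^bR_{2i}\big).$$
Here $R_{1i}$ and $R_{2i}$ are the residuals of the local linear and local quadratic fits of $\operatorname{Log}_{\hat m_{\rm us}}Y_i$, and $\Pi$ is parallel transport to $\hat m_\star$.

Fix $\alpha\in(0,1)$ and let $\xi_i$ be independent standard normal multipliers. Let $\hat u$ be the conditional $1-\alpha$ quantile of $\sup_{x\in\mathcal X_0}\sqrt N|\hat\Omega^{-1/2}\sum_i\xi_id_i|$. The tube and its coverage error are
$$\hat{\mathcal C}(x;\hat u)=\operatorname{Exp}_{\hat m_\star(x)}\{y:\sqrt N|\hat\Omega^{-1/2}y|\le\hat u\},$$
$$\mathrm{CE}_n=\mathbb P\big(m(x)\in\hat{\mathcal C}(x;\hat u)\text{ for all }x\in\mathcal X_0\big)-(1-\alpha).$$
The tube may be defined arbitrarily on samples where an ingredient is undefined.

## 3 Asymptotic Theory

### 3.1 Conditions and coefficients

Throughout, smooth means $C^\infty$.

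**Assumption 1.** On a neighborhood of $\mathcal X_0$:

1. $X$ has a smooth positive density $f$.
2. $Y=\Psi(X,U)$, where $U$ is independent of $X$ and uniform on a Euclidean convex body $\mathcal U$. The map $\Psi$ is smooth, with its second argument ranging over a neighborhood of $\mathcal U$.
3. The mean $m(x)$ is unique, $A(x)$ and $V(x)$ are positive definite, and $\Psi(x,\mathcal U)$ avoids the cut locus of $m(x)$.

**Assumption 2.** The maps $s\mapsto K_j(|s|)$ are smooth, nonnegative, compactly supported and nonzero. The bandwidth is deterministic and satisfies $N^{-1}+Nh^{2r}\le n^{-\eta}$ for some $\eta>0$.

The variable $U$ is unobserved and its dimension is arbitrary. The model allows skewness, heteroskedasticity and supports that move with $x$.

Let $k_1(s)=K_1(|s|)/\int K_1(|s|)\,ds$ and $I_0=\int s_1^2k_1$. Let $k_b(s)=K_2(|s|/\rho)(c_1+c_2|s|^2)$, with constants chosen so that $\int k_b=0$ and $\int s_1^2k_b=I_0$. Put $k=k_1$ for $\star={\rm us}$ and $k=k_1-k_b$ for $\star={\rm rbc}$. Define
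$$I_1=\int k_1k,\quad I_2=\int k^2,\quad I_3=\int k^3,\quad I_*=\begin{cases}I_1(2I_2-I_1),&\text{LOO},\\ I_1^2,&\text{residual-based}.\end{cases}$$

When the sample is replaced by its population law, the displacement of $\hat m_\star(x)$ from $m(x)$ is $h^rb_\star(x)+O(h^{r+2})$; see Lemma B.1. With $\mathrm{Lap}$ the Laplacian in $x'$ at $x'=x$, we have
$$b_{\rm us}=\tfrac12I_0A^{-1}\mathrm{Lap}\,\mathbb E[\operatorname{Log}_{m(x)}Y\mid X=x'],$$
and we set
$$A_2=\tfrac12I_0\,\mathrm{Lap}\,\mathbb E[H_{m(x)}(Y)\mid X=x'].$$

In the next display, expectations are conditional on $X=x$, $H=H_{m(x)}(Y)$, and $\dot A(y)=\mathbb E[\nabla_yH]$ is obtained by differentiating in the base point. For a unit vector $v\in T_{m(x)}\mathcal Y$, put $v_\pm=V^{\pm1/2}v$ and $\zeta=\langle v_-,\psi\rangle$. Define
$$\begin{aligned}
\beta&=(f/I_2)^{1/2}\langle v_-,b_\star\rangle,\\
\mathfrak g&=\big\langle v_-,A^{-1}\{\mathbb E[\zeta H]+\tfrac12\dot A(v_+)\}v_+\big\rangle,\\
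\gamma&=f^{-1/2}I_2^{-3/2}\big(I_*\mathfrak g-\tfrac13I_3\mathbb E\zeta^3\big),\\
\lambda&=(I_1/I_2)\,\mathbb E\big[\zeta\,\big\langle v_-,A^{-1}\{A_2\psi+(H-A+\dot A(\psi))b_{\rm us}\}\big\rangle\big].
\end{aligned}\tag{1}$$
Thus $\beta$ measures bias, $\gamma$ measures skewness after Studentization, and $\lambda$ measures omitted variance. For a function $F(x,v)$, let $\langle F\rangle$ be its average under normalized volume on $\mathcal X_0$ and the uniform law of $v$.

### 3.2 Coverage expansion

Set $\iota=1$ if RRBC is used with the residual-based covariance and $\mathcal Y$ is not Euclidean. Otherwise set $\iota=0$. Let $\varphi$ be the standard normal density, and put
$$d=p+q-1,\qquad \tau_n=\iota h^2+N^{-1}+Nh^{2r}.$$

**Theorem 3.1.** *Under Assumptions 1 and 2, there are $c>0$ and polynomials $P,P_0,\dots,P_3$, not depending on $n$ or $h$, such that*
$$\mathrm{CE}_n=-(1-\alpha)\,h^{-p}\int_{u_h}^\infty E_n(w)\varphi(w)\,dw+O(n^{-c}\tau_n).\tag{2}$$
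*Here $u_h$ is the largest solution of $h^{-p}\int_{u_h}^\infty P\varphi=-\log(1-\alpha)$, and*
$$E_n=\iota h^2P_0+N^{-1}P_1+h^rP_2+Nh^{2r}P_3.\tag{3}$$
*For some $a_P>0$, up to terms of lower degree,*
$$\begin{gathered}P=a_Pw^d,\qquad \iota P_0=\iota a_P\langle\lambda\rangle w^{d+2},\qquad P_1=\tfrac12a_P\langle\gamma^2\rangle w^{d+6},\\ P_2=a_P\langle\gamma\beta\rangle w^{d+4},\qquad P_3=\tfrac12a_P\langle\beta^2\rangle w^{d+2}.\end{gathered}\tag{4}$$
*If $\gamma\equiv0$, then $\deg P_1\le d+4$.*

Section E constructs all coefficients from finitely many conditional moments and kernel integrals.

Write $L_h=2p\log(1/h)$, so that $u_h^2\sim L_h$. Keeping only the terms in (4) gives
$$\frac{\mathrm{CE}_n}{(1-\alpha)\log(1-\alpha)}=\iota L_hh^2\langle\lambda\rangle+\frac{L_h}2\Big\langle\Big(\frac{L_h\gamma}{\sqrt N}+\sqrt Nh^r\beta\Big)^2\Big\rangle+o\Big(L_h\tau_n+\frac{L_h^3}N\Big).\tag{5}$$
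The denominator is negative, so the squared term always lowers coverage. For $\gamma\equiv0$ and $\iota=0$, Theorem 3.1 gives the sharper bound $\mathrm{CE}_n=O(L_h^2/N+L_hNh^{2r})$.

### 3.3 Choice of covariance estimator

**Theorem 3.2.** *Under Assumptions 1 and 2, let $\star={\rm rbc}$ and $h\asymp n^{-1/(p+4)}$.*

1. *With the LOO covariance, $\mathrm{CE}_n=O(n^{-4/(p+4)}\log^3n)$. The same holds with the residual-based covariance if $\mathcal Y$ is Euclidean.*
2. *With the residual-based covariance,*
$$\mathrm{CE}_n=(1-\alpha)\log(1-\alpha)\{\langle\lambda\rangle+o(1)\}L_hh^2.$$
3. *Let $\mathcal Y$ be a sphere or hyperbolic space of curvature $\kappa$. Given $X=x$, let $Y$ be the exponential image of a uniform vector in the ball of radius $\varsigma$ in $T_{m(x)}\mathcal Y$. Then*
$$\lim_{\varsigma\downarrow0}\langle\lambda\rangle=-\kappa\,\frac{(q-1)I_0I_1}{3qI_2}\,\big\langle\|dm\|_{\rm HS}^2\big\rangle .$$
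*Moreover, $I_1>0$ if $\rho=1$ and $K_1=K_2$ is nonincreasing.*

Suppose $q\ge2$, $I_1>0$, $m$ is nonconstant and the noise radius is small and fixed. Then the residual-based tube eventually undercovers on hyperbolic space and overcovers on the sphere. Up to logarithms, its error is the square root of the bound for the LOO tube.

### 3.4 Bandwidth and corrected critical value

**Corollary 3.3.** *Consider bandwidth sequences satisfying Assumption 2.*

1. *Suppose $\iota=0$ and $\gamma,\beta$ are linearly independent. Let $y$ be the positive root of*
$$(p+2r)\langle\beta^2\rangle y^2+2r\langle\gamma\beta\rangle y-p\langle\gamma^2\rangle=0 .$$
*Then $|\mathrm{CE}_n|$ is asymptotically minimized by*
$$h\sim\Big\{\frac{2py\log n}{(p+r)n}\Big\}^{1/(p+r)},$$
*and the minimum is of exact order $(\log n)^2(\log n/n)^{r/(p+r)}$.*
2. *Suppose $\iota=1$, $\langle\lambda\rangle>0$, and neither $\gamma$ nor $\beta$ vanishes identically. Then the smallest attainable order of $|\mathrm{CE}_n|$ is $(\log n)(\log^2n/n)^{2/(p+2)}$.*

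RRBC with the LOO covariance therefore improves the exponent from $2/(p+2)$, that of undersmoothing, to $4/(p+4)$. In case 2 this improvement is lost.

Because (2) contains every power of the logarithm, it also yields a correction that gains a power of $n$.

**Corollary 3.4.** *Under Assumptions 1 and 2, let $\hat E_n$ be (3) with estimated coefficients of $P_0,\dots,P_3$. Suppose their errors are $O(n^{-c_0})$ with probability $1-O(n^{-1})$, for some $c_0>0$. Then the tube with critical value*
$$\hat u+\frac{\int_{u_h}^\infty\hat E_n\varphi}{P(u_h)\varphi(u_h)}$$
*has coverage error $O(n^{-c}\tau_n)$ for some $c>0$. For RRBC with the LOO covariance and $h\asymp n^{-1/(p+4)}$, this is $O(n^{-4/(p+4)-c})$.*

The polynomial $P$ is known. The other coefficients are integrals of smooth functions of $f$, $m$, and finitely many bounded conditional moments and predictor derivatives. Standard kernel estimates of these quantities have the required polynomial accuracy.

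## 4 Discussion

The results favor the LOO covariance for bias-corrected inference on curved spaces. The reason goes beyond the usual leverage adjustment of order $1/N$. Deleting an observation differentiates the whole estimator, including the geometry used in its bias correction.

Our conditions exclude unbounded responses and data-driven bandwidths. They also exclude the uniform and Epanechnikov kernels, so the theorems do not directly describe the simulations of Miyazaki and Im (2026). We use the exact multiplier quantile and do not optimize the exponent $c$. The lower coefficients in (3) are given by a finite calculation and are not written in closed form.

# Supplementary Material

## A Notation and conventions

Put $\varepsilon=N^{-1/2}$, $a=\varepsilon+h^r/\varepsilon$ and $\tau=\tau_n$. Then $h^2\lesssim a$, $h^r\lesssim a^2\lesssim\tau\lesssim a$, and $a$ is polynomially small.

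An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$, where $K$ is fixed as large as needed. After $K$, we fix a small $\delta>0$. The notation $\tilde O(\cdot)$ hides factors $n^{C\delta}$ with $C$ independent of $\delta$. Exponents $c>0$ may decrease from line to line and can be chosen independently of small $\delta$.

Let $W_i=(X_i,U_i)$ and
$$\hat\mu=N^{-1}\sum_i\delta_{W_i},\qquad\hat\nu=N^{-1}\sum_i\delta_{X_i},\qquad\bar\mu=\hat\nu\otimes{\rm Unif}(\mathcal U).$$
We condition on the predictors, restricted to the event of overwhelming probability on which the design bounds below hold. All estimates are uniform on that event.

The index set is the $d$-dimensional sphere bundle
$$\mathcal T=\{t=(x,v):x\in\mathcal X_0,\ v\in T_{m(x)}\mathcal Y,\ |v|=1\},$$
with $-t=(x,-v)$. Near a point $x_0$ we use rescaled coordinates $x=\operatorname{Exp}_{x_0}(h\xi)$ and $X=\operatorname{Exp}_{x_0}(hs)$, and a smooth orthonormal response frame. Derivatives in $t$ refer to $\xi$ and coordinates on the sphere.

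## B Local expansions

### B.1 Smooth dependence on the empirical measure

Regard measures in $(s,U)$ as elements of the dual of $C^j$, with $j$ large and test functions supported in a fixed ball in $s$. Let $\nu_0=f(x_0)\,ds$ and $\mu_0=\nu_0\otimes{\rm Unif}$. Sobolev embedding and Bernstein's inequality give, w.o.p. and uniformly in $x_0$,
$$\|\hat\mu-\bar\mu\|+\|\hat\nu-\mathbb E\hat\nu\|=\tilde O(\varepsilon),\qquad\|\bar\mu-\mu_0\|=O(n^{-c}).$$

The map $h^{-1}\operatorname{Log}_xX$ extends smoothly to $h=0$, where it equals $s-\xi$. The weights and the score equation involve $\mu$ only through finitely many integrals of smooth functions. The implicit function theorem therefore defines an estimator $m_\star(x,\mu)$ for $\mu$ near $\mu_0$. The function
$$\theta(x,\mu)=\operatorname{Log}_{m(x)}m_\star(x,\mu)$$
is smooth in $(h,x_0,\xi,\mu)$, with uniformly bounded derivatives.

This local solution is the global minimizer w.o.p. Indeed, the weights sum to one and have bounded absolute sum, and the relevant responses are bounded. All minimizers therefore lie in a fixed compact set. On that set the objective converges uniformly to the conditional Fréchet function, which has a unique minimizer. The same argument applies after any one deletion.

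Transport all contributions to $m(x)$ and write $Nd_i=\Upsilon(x,\hat\mu;W_i)$. Deletion replaces $\hat\mu$ by $\hat\mu-\varepsilon^2\delta_{W_i}$. Hence $\Upsilon$ is smooth in all the preceding variables and in $(W,\varepsilon^2)$, including at $\varepsilon=0$. There the LOO contribution is the transported derivative of $m_\star$ in the direction $\delta_W$. Set
$$\mathcal C^*(x,x';\mu)=\mu[\Upsilon(x,\mu;\cdot)\otimes\Upsilon(x',\mu;\cdot)],\qquad\Omega(x,\mu)=\mathcal C^*(x,x;\mu).$$
Let $\mathcal C(x,x')$ be the conditional covariance function of $\varepsilon^{-1}\theta_\mu(x,\bar\mu)[\hat\mu-\bar\mu]$, where $\theta_\mu$ is the derivative in $\mu$.

We call the value at $(h,\varepsilon,\mu)=(0,0,\mu_0)$ the *frozen value*. Every smooth quantity evaluated at $\bar\mu$ is within $O(n^{-c})$ of its frozen value. The frozen influence function is $k(s-\xi)\psi/f$, so the frozen covariance is $(k*k)(\xi-\xi')V/f$.

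**Lemma B.1.** *The following statements hold together with derivatives in $\xi,\xi'$.*

1. *$\theta(x,\bar\mu)=h^rb_\star(x_0)+O(n^{-c}\varepsilon a)$.*
2. *The mean of $\Upsilon(x,\bar\mu;W)$ given $X$ is $O(h^2+\varepsilon^2)$.*
3. *$\mathcal C^*(\cdot,\cdot;\bar\mu)-\mathcal C=\iota h^2C_0+\varepsilon^2C_1+h^4C_2$, with smooth $C_j$. For $\iota=1$, the frozen value of $C_0$ on the diagonal satisfies*
$$\langle v_-,C_0v_-\rangle=-2I_2\lambda/f.$$

*Proof.* Let $\mu=\nu\otimes{\rm Unif}$, with $\nu$ arbitrary near $\nu_0$. Write $\omega,\omega^b$ for the weight functions, normalized by $\nu[\omega]=1$.

Reproduction of affine functions gives $\theta_{\rm us}=O(h^2)$, $B=O(h^2)$ and $\hat A=A+O(h^2)$. Since $\omega-\omega^b$ reproduces quadratics,
$$\mu[(\omega-\omega^b)\operatorname{Log}_{m_{\rm us}}Y]=-A\theta_{\rm us}+O(h^3).$$
The left side equals $-\hat AB$, so $\theta_{\rm rbc}=O(h^3)$. Taylor's formula now shows that $\theta$ is $h^{\min(r,3)}$ times a smooth function of $(h,x_0,\xi,\nu)$.

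At the population design and $\xi=0$, the substitution $s\mapsto-s$ shows that $\theta$ is even in $h$. Thus it equals $h^rb_\star+O(h^{r+2})$, smoothly in $x_0$. Replacing the population design by $\hat\nu$ costs $\tilde O(\varepsilon h^{\min(r,3)})$. This proves part 1.

For LOO, part 2 follows by differentiating the same factorization in $\nu$. For residuals it follows from reproduction of affine functions.

For part 3, first set $\varepsilon=0$. Conditional means contribute $O(h^4)$ to second moments. The differential of $\operatorname{Log}_{m(x)}$ differs from parallel transport by $O(|\theta|^2)=O(h^4)$. This proves the claim for LOO. It also covers the residual-based contribution for $\star={\rm us}$, which is the exact derivative $\dot o=\hat A^{-1}\omega R_1$.

For RRBC, differentiate $\hat AB=\mu[\omega^b\operatorname{Log}_{m_{\rm us}}Y]$ in the direction $\delta_W$:
$$\hat A\dot B=\omega^bR_2-\mu[\omega^bH]\dot o-\{\omega(H-H_{\rm fit})+\mu[\omega\nabla_{\dot o}H]\}B+R_X .$$
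Here $H_{\rm fit}$ is the local linear fit of $H$. The term $R_X$ comes from varying $\nu[\omega s^{\otimes2}]$. It is $O(h^2)$ and depends on $W$ only through $X$.

The derivative of $m_{\rm rbc}$ is $\Pi(\dot o-\dot B)+O(|B|^2)$. Subtract the residual-based contribution and discard $R_X$, which is uncorrelated with conditionally centered terms. The difference is $h^2$ times a smooth function with frozen value
$$f^{-1}k_1(s-\xi)A^{-1}\{A_2\psi+(H-A+\dot A(\psi))b_{\rm us}\}.$$
Taking its covariance with $k(s-\xi)\psi/f$ gives the formula for $C_0$. For Euclidean responses $H$ is the identity and the difference vanishes identically. Taylor's formula in $\varepsilon^2$ and $h$ completes the proof. ∎

### B.2 The quadratic term

Define
$$T_t=\varepsilon^{-1}\langle v,\Omega(x,\hat\mu)^{-1/2}\theta(x,\hat\mu)\rangle .$$
The ellipsoids lie within the injectivity radius w.o.p. Coverage is then the event $\{\sup_tT_t\le\hat u\}$.

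**Lemma B.2.** *In the frozen model at $\xi=0$, let $\mu_\sigma=(1+\sigma k(s)\zeta)\mu_0$. Then*
$$\langle v,\Omega^{-1/2}\theta\rangle(\mu_\sigma)=(f/I_2)^{1/2}\{\sigma I_2+\sigma^2(I_*\mathfrak g-\tfrac12I_3\mathbb E\zeta^3)\}+O(\sigma^3).$$

*Proof.* The predictor marginal does not change with $\sigma$. The weights $k_1/f$ and $k/f$ average a function $F(Y)$ to $\mathbb EF+\sigma I_1\mathbb E[\zeta F]$ and $\mathbb EF+\sigma I_2\mathbb E[\zeta F]$, respectively. The logarithm at $\operatorname{Exp}_m\theta$, transported to $m$, is
$$A\psi-H\theta-\tfrac12(\nabla_\theta H)\theta+O(|\theta|^3).$$

Put $g=A^{-1}\{\mathbb E[\zeta H]+\frac12\dot A(v_+)\}v_+$. Since $\mathbb E[\zeta\psi]=v_+$, the score equation gives
$$\theta_{\rm us}=\sigma I_1v_+-\sigma^2I_1^2g+O(\sigma^3),\qquad\hat A=A+\sigma I_1\{\mathbb E[\zeta H]+\dot A(v_+)\}+O(\sigma^2).$$
The correction is $\sigma(I_2-I_1)(v_+-2\sigma I_1g)+O(\sigma^3)$. For $\star={\rm us}$ we have $I_1=I_2$, so in both cases
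$$\theta_v:=\langle v_-,\theta\rangle=\sigma I_2-\sigma^2I_1(2I_2-I_1)\mathfrak g+O(\sigma^3).$$

Let $\Omega_v=\langle v_-,\Omega v_-\rangle$. For LOO, differentiating the second moment of the influence function gives $f\,\partial_\sigma\Omega_v=I_3\mathbb E\zeta^3+2\partial_\sigma^2\theta_v$ at zero. The residual-based contribution is, to first order, $(k/f)\hat A^{-1}(A\psi-H\theta_{\rm us})$ plus a function of $s$ of order $\sigma$. Thus
$$f\Omega_v=I_2+\sigma(I_3\mathbb E\zeta^3-4I'\mathfrak g)+O(\sigma^2),$$
with $I'=I_1(2I_2-I_1)$ for LOO and $I'=I_1I_2$ for residuals.

Since $\theta$ is parallel to $v_+$ to first order, $\langle v,\Omega^{-1/2}\theta\rangle=\theta_v\Omega_v^{-1/2}+O(\sigma^3)$. Finally, $I_*=2I'-I_1(2I_2-I_1)$. ∎

## C Coupling with a Gaussian polynomial

Triangulate a compact neighborhood of $\mathcal X_0$ and subdivide it regularly into $O(h^{-p})$ simplices of diameter comparable to $h$. We call them *cells*. Let $M=\lfloor n^\delta\rfloor$.

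On each cell, take products of $\hat\nu$-orthonormal polynomials in the simplex coordinates and orthonormal polynomials in $U$, of total degree at most $2M$. Denote them by $\pi_j$. Indices for which $\pi_j$ does not depend on $U$ are called *auxiliary*. The other $\pi_j$ have mean zero given $X$.

There are $\tilde O(1)$ functions per cell. Bernstein's inequality for the Gram matrix shows that empirical and Lebesgue $L^2$ norms are comparable on these polynomials w.o.p. We use Markov's inequality on a convex body, $\|\nabla Q\|_\infty\le C(\deg Q)^2\|Q\|_\infty$ (Wilhelmsen, 1974). It implies $\|\pi_j\|_\infty=\tilde O(1)$. By Jackson's theorem, each smooth integrand of Section B is uniformly within $O(n^{-K})$ of its projection onto degree $M$.

For a cell, let $S$ be the vector with entries $\varepsilon\sum_i\pi_j(W_i)$, for nonauxiliary $j$. It has mean zero and identity covariance. Vectors from different cells are independent.

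**Lemma C.1.** *There are a standard Gaussian vector $Z$ and a polynomial map $\Phi(z)=z+\varepsilon\Phi_1(z)+\varepsilon^2\Phi_2(z)$ such that $|S-\Phi(Z)|\le n^{-K}$ w.o.p. The maps $\Phi_1,\Phi_2$ have bounded degree and coefficients $\tilde O(1)$, and $\Phi_1$ is even.*

The idea of realizing an Edgeworth expansion by a polynomial map follows Davie (2014).

*Proof. Step 1. A Cramér bound.* Let $Q$ be a polynomial of degree at most $2M$ on $\mathcal U$, and put $g=\|\nabla Q\|_\infty\gtrsim(\operatorname{Var}Q)^{1/2}$. By Markov's inequality, $\mathcal U$ contains a cube of side $cM^{-2}$ on which the derivative of $Q$ along one edge lies in $[g/2,g]$. Integrating along that direction gives
$$1-|\mathbb Ee^{iQ(U)}|^2=\mathbb E[1-\cos(Q(U)-Q(U'))]\ge cM^{-C}\min(1,\operatorname{Var}Q),\tag{C.1}$$
where $U'$ is an independent copy of $U$. The bound persists when the law of $U$ is tilted by a density between $1/2$ and $2$.

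*Step 2. Density expansion.* Add independent Gaussian noise of standard deviation $n^{-2K}$ to $S$, and let $\mathcal M$ be the moment generating function of the result. Its density at $z$ is
$$(2\pi)^{-\dim S}\int\mathcal M(z+iy)e^{-(z+iy)\cdot z}\,dy.$$
Restrict $z$ to the ball of radius $2(\dim S)^{1/2}\log n$.

Apply (C.1) to the summands of $y\cdot S$, under the laws tilted by $z$. Their untilted variances sum to $|y|^2$ and are each $\tilde O(\varepsilon^2|y|^2)$. For $|y|>N^{1/10}$ it follows that
$$|\mathcal M(z+iy)|\le\mathcal M(z)\exp(-N^{1/10}-n^{-4K}|y|^2/2).$$
Since $\dim S=\tilde O(1)$, this region contributes less than any power of $n$ relative to the standard Gaussian density at $z$.

For $|y|\le N^{1/10}$, expand $\log\mathcal M$ in cumulants. The $j$th cumulant is $\tilde O(\varepsilon^{j-2})$, and the nonquadratic part is $o(1)$. The quadratic part combines with $e^{-(z+iy)\cdot z}$ to give $e^{-(|z|^2+|y|^2)/2}$, up to a negligible error from the added noise. Choose $J$ with $\varepsilon^J\le n^{-2K}$. Taylor's formula shows that the density, divided by the standard Gaussian density, is
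$$1+\sum_{1\le j<J}\varepsilon^jQ_j(z)+O(n^{-K}).$$
The $Q_j$ are polynomials of bounded degree with coefficients $\tilde O(1)$, and $Q_1$ is odd.

*Step 3. Transport.* Pull this density back by $z+\sum_{1\le j<J}\varepsilon^j\phi_j(z)$ and divide by the Gaussian density. The coefficient of $\varepsilon^j$ is $\operatorname{div}\phi_j-z\cdot\phi_j$ plus a polynomial determined by the $Q$'s and the earlier $\phi$'s.

If $Q$ is a Hermite polynomial of degree $l\ge1$, then $\phi=\nabla Q/l$ solves $z\cdot\phi-\operatorname{div}\phi=Q$. We can therefore choose the $\phi_j$ successively to make every coefficient constant, with $\phi_1$ even.

The map is injective on the ball of half the preceding radius, since its derivative is close to the identity. Both laws give overwhelming mass to the image of that ball. The constant density ratio is consequently $1+O(n^{-K})$, and maximal coupling proves the lemma. ∎

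Apply the lemma independently in all cells, and concatenate the vectors $S$ and $Z$. Append to $Z$ independent standard normal coordinates for the auxiliary indices.

Let $e_t$ be the coefficient vector of the conditionally centered function $\langle v,\mathcal C(x,x)^{-1/2}\theta_\mu(x,\bar\mu)[\delta_W]\rangle$, normalized to have length one. Set $G_t=e_t\cdot Z$.

The vectors $e_t$ have bounded derivatives, satisfy $e_{-t}=-e_t$, and involve only cells within distance $O(h)$ of $x$. Together with derivatives,
$$e_t\cdot e_{t'}=I_2^{-1}(k*k)(\xi-\xi')\langle v,v'\rangle+O(n^{-c}).\tag{C.2}$$
The function $k*k$ has a nondegenerate maximum at zero and $|k*k|<I_2$ elsewhere. Hence $\varrho(t,t')=|e_t-e_{t'}|$ is comparable to the minimum of one and the rescaled distance between $t$ and $t'$.

## D Perturbation of a Gaussian supremum

Let $u$ be the $1-\alpha$ quantile of $\sup G$. The field is independent at $\asymp h^{-p}$ separated points and has bounded derivative variances. It follows that
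$$u^2\asymp\log n,\qquad h^{-p}\varphi(u)=\tilde O(1).\tag{D.1}$$

For a smooth function $\Delta_t(z)$, let $\|\Delta\|$ be the supremum of the operator norms of its derivatives in $(t,z)$ of orders zero to six. Call $\Delta$ *local* if $\Delta_t$ involves only cells within a fixed multiple of $h$ from $x$. Primes on fields denote derivatives in $t$, and $\nabla$ denotes the gradient in $z$.

For $T=G+\Delta$, define the Kac–Rice integral
$$\Lambda_w[T]=\int_{\mathcal T}\mathbb E[\delta_0(T'_t)\det(-T''_t)\mathbb 1\{T_t>w\}]\,dt.\tag{D.2}$$
To interpret it, write $z=y+z^\perp$ with $y$ in the span of $e_t$ and its first derivatives. If $\|\Delta\|=\tilde O(a)$, the map $y\mapsto(T_t,T_t')$ is a diffeomorphism close to a well-conditioned linear map. The delta function is evaluated by this change of variables.

**Proposition D.1.** *For $w\in[u,2u]$ there is a linear functional $\mathcal L_w$ on local perturbations, with $|\mathcal L_w(\Delta)|\lesssim n^{-c}\|\Delta\|$, such that*
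$$\begin{aligned}\mathbb P(\sup(G+\Delta)\le w+\ell\cdot Z)={}&\mathbb P(\sup G\le w)\,e^{\Lambda_w[G]-\Lambda_w[G+\Delta]}\\&+\mathcal L_w(\Delta)+O(n^{-c}a^2)+\tilde O(a|\ell|)\end{aligned}\tag{D.3}$$
*whenever $\Delta$ is local, $\|\Delta\|=\tilde O(a)$ and $|\ell|\le a$. The functional vanishes if $\Delta_{-t}(-z)=-\Delta_t(z)$, or if $\Delta$ is odd in the auxiliary coordinates. Moreover,*
$$\Lambda_u[G]=-\log(1-\alpha)+O(n^{-c}).\tag{D.4}$$

### D.1 Bounds for smoothed indicators

Take a symmetric $n^{-3}$-net of $\mathcal T$ of polynomial cardinality. Divide it into $\tilde O(h^{-p})$ *blocks* of diameter at most $1/\log n$. For a block $B$, let $e_B$ and $G_B$ be the values at one of its points. The oscillation of $G$ on every block is at most $1/2$ w.o.p.

Let $\vartheta$ be smooth and nondecreasing, equal to zero on $(-\infty,-1]$ and one on $[1,\infty)$. For a subset $I$ of the net and distinct $t,t'\in I$, put
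$$F^I=\prod_{t\in I}\vartheta(n^3(w-T_t)),\qquad F_t^I=-\frac{\partial F^I}{\partial T_t},\qquad F_{tt'}^I=\frac{\partial^2F^I}{\partial T_t\,\partial T_{t'}} .$$
These quantities are nonnegative and decrease as $I$ grows. We omit $I$ when it is the whole net. They are polynomially bounded, so events of probability $O(n^{-K})$ may be discarded. We suppress the resulting negligible terms.

Fix a small constant $r_0>0$. For a set $\mathcal E$ of values of $z$, let $\mathcal E^+$ be its Euclidean $r_0$-neighborhood.

**Lemma D.2.** *Let $T=G+\Delta$ with $\|\Delta\|=\tilde O(a)$, not necessarily local. For each $t$, let $I(t)$ be a union of blocks containing $t$. Then*
$$\sum_t\mathbb E[\mathbb 1_{\mathcal E}F_t^{I(t)}]+\sum_t\sum_{t'\in I(t)\setminus\{t\}}\varrho(t,t')^2\,\mathbb E[\mathbb 1_{\mathcal E}F_{tt'}^{I(t)}]=\tilde O(\mathbb P(\mathcal E^+)^{1/2}).\tag{D.5}$$
*Suppose $Q_t(z)$ is supported in $\mathcal E$ and $|Q_t|+|\nabla Q_t|\le1$. Then the derivative of $\sum_t\mathbb E[Q_tF_t^{I(t)}]$, as $T$ moves in a direction $\Xi$, is $\tilde O(\|\Xi\|\,\mathbb P(\mathcal E^+)^{1/2})$.*

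*Proof.* Fix blocks $B,B'$, possibly equal, and let $I=B\cup B'$ and $e=e_B+e_{B'}$. A term with indices in both blocks requires $G_B,G_{B'}\ge u-1$. If $|e|$ is below a sufficiently small constant, this has probability $O(n^{-K})$. Otherwise $e\cdot\nabla T_t\gtrsim1$ on $I$, and hence
$$\sum_{t\in I}F_t^I\lesssim-e\cdot\nabla F^I.$$
For a bounded Lipschitz $\chi\ge0$, Gaussian integration by parts gives
$$\sum_{t\in I}\mathbb E[\chi F_t^I]=\tilde O(\mathbb P(\chi>0)).\tag{D.6}$$

Next put $v_t=(e\cdot\nabla T_t)e_t-(e_t\cdot\nabla T_t)e$, so that $v_t\cdot\nabla T_t=0$. We have
$$v_t\cdot\nabla T_{t'}+v_{t'}\cdot\nabla T_t=\{-\tfrac12e\cdot(e_t+e_{t'})+\tilde O(a)\}\varrho(t,t')^2.$$
The main term is the exact value for $\Delta=0$. For the error, note that the symmetrization of a $C^2$ function vanishing on the diagonal vanishes there to second order. Consequently
$$\sum_{t\ne t'}\varrho(t,t')^2F_{tt'}^I\lesssim\sum_tv_t\cdot\nabla F_t^I .$$

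Multiply by a Lipschitz cutoff equal to one on $\mathcal E\cap\{G_B,G_{B'}\ge u-1\}$. Integrate by parts, and apply (D.6) with a slightly larger cutoff. By monotonicity in $I$, the contribution of $B,B'$ to (D.5) is
$$\tilde O\big(\mathbb P(\mathcal E^+,\ G_B\ge u-2,\ G_{B'}\ge u-2)\big).$$
By (D.1) and finite-range dependence, the number of blocks with $G_B\ge u-2$ has fourth moment $\tilde O(1)$. Summation and Cauchy–Schwarz prove (D.5).

For the last assertion, choose $y_t(z)$ in the span of $e_t$ and its first derivatives so that
$$t'\longmapsto\Xi_{t'}-y_t\cdot\nabla T_{t'}$$
vanishes with its gradient at $t$. The linear system for $y_t$ is well conditioned. Thus $y_t$ and its derivatives are $\tilde O(\|\Xi\|)$, and the displayed function is $\tilde O(\|\Xi\|\varrho(t,t')^2)$. The derivative of $F_t^{I(t)}$ in the direction $\Xi$ is
$$y_t\cdot\nabla F_t^{I(t)}-\sum_{t'\ne t}(\Xi_{t'}-y_t\cdot\nabla T_{t'})F_{tt'}^{I(t)} .$$
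Integrate the first term by parts and use (D.5). ∎

### D.2 Proof of Proposition D.1

*Step 1. Reductions.* The indicator of $\{\sup T\le w\}$ lies w.o.p. between the values of $F$ at levels $w\pm n^{-2}$. By (D.5), replacing it with $F$ costs $\tilde O(n^{-2})$.

Replace $\ell\cdot z$ by a smooth odd truncation $\tilde\ell(z)$ of norm $\tilde O(|\ell|)$ that agrees with it w.o.p. The derivative of $\mathbb EF$ in the direction $-\tilde\ell$ is $\sum_t\mathbb E[\tilde\ell F_t]$. At the field $G$ this is zero, by the symmetry $(t,z)\mapsto(-t,-z)$. By Lemma D.2 it is $\tilde O(a|\ell|)$ at every field within $\tilde O(a)$ of $G$. We may therefore assume $\ell=0$.

*Step 2. Exceptional configurations.* Let $R$ be large enough that local quantities at predictor distance more than $Rh/2$ are independent. For $j\le5$, let $\mathcal E_j$ be the event that some $t$ satisfies $G_t\ge u-j$ and one of the following:

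* (a) $x$ is within $Rh$ of the boundary of $\mathcal X_0$.
* (b) Some $t'$ with $d_{\mathcal X}(x,x')\le2Rh$ and $\varrho(t,t')\ge r_0$ has $G_{t'}\ge u-j$.
* (c) Somewhere within $\varrho$-distance $3r_0$ of $t$, the Hessian of $G$ has an eigenvalue at least $-j$. Here we use the metric induced by $t\mapsto e_t$.

For small $r_0$, we have $\mathcal E_j^+\subset\mathcal E_{j+1}$. We claim that
$$\mathbb P(\mathcal E_5)=O(n^{-c}).\tag{D.7}$$
Use (D.1) and a union bound over blocks. Case (a) concerns a fraction $O(h)$ of the blocks. In case (b), the sum of the two block values has variance at most $4-r_0^2/2$, which gains a factor $e^{-cu^2}$.

In case (c), write $G_{t'}=G_B\,e_B\cdot e_{t'}+\tilde G_{t'}$. The first term has Hessian at most $-u/2$ on the relevant ball. The field $\tilde G$ is independent of $G_B$, and the supremum of its Hessian there has Gaussian tails. This again gains $e^{-cu^2}$ and proves (D.7).

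Two sets at positive distance in a Hilbert space can be separated by a function whose gradient is bounded and Lipschitz, with bounds depending only on that distance (Lasry and Lions, 1986). Choose such a $\chi$ with values in $[0,1]$, equal to one on $\mathcal E_2$ and zero outside $\mathcal E_3$.

*Step 3. A differential equation.* Let $T=G+\sigma\Delta$ for $0\le\sigma\le1$, and put $g(\sigma)=\mathbb EF$. Call a function of $\sigma$ *small* if its value at zero is a linear functional of $\Delta$ of norm $O(n^{-c})$ and its derivative is $O(n^{-c}a^2)$.

Let $I_{\rm near}(t)$ consist of the blocks meeting the $2r_0$-ball at $t$. Let $I_{\rm far}(t)$ consist of those at predictor distance more than $Rh$. Outside $\mathcal E_2$,
$$F_t=F_t^{I_{\rm near}(t)}F^{I_{\rm far}(t)}.$$
The difference between the two sides is thus unchanged on multiplication by $\chi$. Apply Lemma D.2 with $Q_t=\chi\Delta_t$, and use independence of the near and far factors. This gives
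$$g'=-\sum_tj_tg_t+\text{small},\qquad j_t=\mathbb E[\Delta_tF_t^{I_{\rm near}(t)}],\quad g_t=\mathbb EF^{I_{\rm far}(t)} .$$

Lemma D.2 also gives $\sum_t|j_t|=\tilde O(a)$ and, on choosing signs, $\sum_t|j_t'|=\tilde O(a^2)$. The integrands defining $g_t$ and $g$ agree unless a block within $O(h)$ of $x$ has $G_B\ge u-2$. That event and its $r_0$-neighborhood have probability $\tilde O(h^p)$. By (D.5),
$$g_t-g=O(n^{-c}),\qquad g_t'-g'=O(n^{-c}a).$$
Hence $g'=-jg+\text{small}$, where $j=\sum_tj_t$. Integration yields
$$g(1)=g(0)\exp\Big(-\int_0^1j\Big)+\mathcal L'(\Delta)+O(n^{-c}a^2),\tag{D.8}$$
for a linear functional $\mathcal L'$ of norm $O(n^{-c})$.

*Step 4. Counting maxima.* By Lemma D.2, inserting $1-\chi$ in the definition of $j$ changes it by a small function.

Outside $\mathcal E_2$, the set $\{G\ge u-2\}$ splits into well-separated interior clusters of diameter at most $r_0$. On a convex neighborhood of each cluster, $G+\sigma\Delta$ is strictly concave. Therefore
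$$\sum_t\Delta_tF_t^{I_{\rm near}(t)}=\frac d{d\sigma}\sum_{\text{clusters }I}(1-F^I).$$
The sum over clusters lies w.o.p. between the numbers of critical points above $w+n^{-2}$ and above $w-n^{-2}$. All these points are nondegenerate maxima. By the coarea formula, their expected number, weighted by $1-\chi$, is (D.2) with that weight inserted. Changing the level by $n^{-2}$ costs $\tilde O(n^{-2})$.

It remains to remove the weight. Let $\Lambda^\chi(\sigma)$ be (D.2) with weight $\chi$. In the change of variables following (D.2), the solution $y$ has $i$th derivative $\tilde O(a^i)$ in $\sigma$. Differentiate the resulting integral, and bound the Gaussian density at $y$ by its average over a small ball. For $i=1,2$ this gives
$$|\partial_\sigma^i\Lambda^\chi|\le\tilde O(a^i)\int_{\mathcal T}\mathbb P(\mathcal E_4,\ G_t\ge u-1)\,dt=O(n^{-c}a^i).$$
The last step uses (D.7) and Cauchy–Schwarz, as in Lemma D.2. Thus $\partial_\sigma\Lambda^\chi$ is small, and
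$$\int_0^1j=\Lambda_w[G+\Delta]-\Lambda_w[G]+\mathcal L''(\Delta)+O(n^{-c}a^2),$$
with $\mathcal L''$ linear and of norm $O(n^{-c})$. Substitution in (D.8) proves (D.3).

*Step 5. Symmetry and normalization.* For $\ell=0$, the probability and the Kac–Rice integral in (D.3) are invariant under $\Delta_t(z)\mapsto\Delta_{-t}(-z)$. They are also invariant under reversal of the auxiliary coordinates. Averaging $\mathcal L_w$ over these symmetries gives its vanishing properties.

Finally, take $\Delta$ constant. Equation (D.3) shows that $\log\mathbb P(\sup G\le w)+\Lambda_w[G]$ changes by $O(n^{-c}a)$ when $w$ increases by at most $a$. Both summands are $O(n^{-c})$ at $w=2u$. Summing the increments between $u$ and $2u$ proves (D.4). ∎

## E Kac–Rice expansions and Gaussian calibration

For a field $T$, let $J=(J_0,J_1,J_2)=(T_t,T_t',T_t'')$ be its jet in coordinates centered at $t$. Suppose $J$ is the jet of a centered unit-variance Gaussian field and has covariance $C$. The integrand of (D.2), with $J$ shifted by $y=(y_0,y_1,y_2)$, equals $\int_w^\infty\mathfrak q(w';y,C)\,dw'$, where
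$$\mathfrak q(w;y,C)=\varphi(w-y_0)\,p_{J_1}(-y_1)\,\mathbb E[\det(-J_2-y_2)\mid J_0=w-y_0,\ J_1=-y_1].$$
Here $p_{J_1}$ is the Gaussian density of $J_1$.

Write $\partial$ for differentiation in $y$ and $\partial_0$ for differentiation in $y_0$. The formula gives the following rule.

**Degree rule.** At $y=0$, a derivative of $\mathfrak q$ containing $i$ factors $\partial_0$ is $\varphi(w)$ times a polynomial of degree at most $d+i$. Its coefficients are smooth in $C$. For the pure derivative $\partial_0^i$, the leading coefficient is $(2\pi)^{-d/2}\det(\operatorname{Cov}J_1)^{1/2}$.

By (C.2), the frozen jet covariance $\bar C$ does not depend on $(x,v)$. For a differential operator $D$ with coefficients depending on $(x,v)$, define the polynomial
$$[D](w)=\varphi(w)^{-1}\int_{\mathcal X_0}\int_{|v|=1}(D\mathfrak q)(w;0,\bar C)\,dv\,d\mathrm{vol}(x).$$
Set $P=[1]$. Equations (C.2) and (D.4) give
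$$u=u_h+O(n^{-c}),\qquad\varkappa:=-\partial_w\Lambda_w[G]\big|_{w=u}=h^{-p}P(u_h)\varphi(u_h)+O(n^{-c})\asymp u.\tag{E.1}$$

### E.1 The sampling field

**Lemma E.1.** *There is a local $\Delta$ with $\|\Delta\|=\tilde O(a)$ such that the statistic of Section B.2 satisfies $\sup|T-G-\Delta|=\tilde O(\varepsilon^3)$ w.o.p. Moreover, $\mathcal L_u(\Delta)=O(n^{-c}\tau)$ and*
$$\Lambda_u[G+\Delta]-\Lambda_u[G]=h^{-p}\int_u^\infty E_n^T\varphi+O(n^{-c}\tau).$$
*Here $E_n^T$ has the form (3), with the degrees and leading coefficients stated in Theorem 3.1.*

*Proof. Step 1. Polynomial approximation.* Replace $T$ by its cubic Taylor polynomial in $\hat\mu-\bar\mu$, with error $\tilde O(\varepsilon^3)$. Express this polynomial in $S$ and substitute $\Phi(Z)$. Write the result as $G+\Delta$. To make $\|\Delta\|$ finite, truncate each coordinate smoothly and oddly beyond $\log n$. This has a negligible effect on all the Gaussian integrals below.

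The constant term, the quadratic term evaluated at $Z$, and $\varepsilon e_t\cdot\Phi_1(Z)$ are $\tilde O(a)$. They are odd in $v$ and even in $Z$, so $\mathcal L_u$ annihilates them. By Lemma B.1, all other terms of $\Delta$ are $\tilde O(\tau)$. This proves the first assertions.

*Step 2. Reduction to cumulants.* The Kac–Rice density of $G+\sigma\Delta$ has third derivative $\tilde O(a^3\varphi(u))$ in $\sigma$. By (D.1), its quadratic Taylor polynomial suffices.

Let $J^\sigma$ be the jet, before truncation, and let $\kappa_i(\sigma)$ be its cumulant tensors. For a smooth test function $Q$, Gaussian integration by parts writes each derivative of $\mathbb EQ(J^\sigma)$ at zero as $\mathbb E[(DQ)(J^0)]$. Here $D$ has constant coefficients and does not depend on $Q$. Exponential test functions identify these operators as the derivatives at zero of
$$\exp\Big\{\sum_i\frac{\kappa_i(\sigma)-\kappa_i(0)}{i!}[\partial^i]\Big\}.\tag{E.2}$$
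The identity extends to the integrand of (D.2) by mollification, since $(J_0,J_1)$ is nondegenerate.

*Step 3. Evaluation of cumulants.* At $\sigma=1$, the cumulants agree up to negligible errors with those of the cubic polynomial in the data. A joint cumulant of order $i\ge2$ of the variables $\varepsilon^{-1}(\hat\mu-\bar\mu)[g]$ is $\varepsilon^{i-2}$ times a $\hat\nu$-integral of conditional cumulants. Terms of degree $j$ in the polynomial carry a factor $\varepsilon^{j-1}$.

The formula for cumulants of products as sums over connected partitions (Leonov and Shiryaev, 1959) therefore gives $\kappa_i=O(\varepsilon^{i-2})$ for $i\ge3$. Together with Lemma B.1, it gives frozen tensors $\bar\kappa$ such that
$$\begin{aligned}
\kappa_1&=\varepsilon\bar\kappa_1+(h^r/\varepsilon)(\beta,0,0)+O(n^{-c}a),\\
\kappa_2-\kappa_2(0)&=\iota h^2\bar\kappa_{20}+\varepsilon^2\bar\kappa_{21}+h^r\bar\kappa_{22}+O(n^{-c}\tau),\\
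\kappa_3&=\varepsilon\bar\kappa_3+O(n^{-c}a),\\
\kappa_4&=\varepsilon^2\bar\kappa_4+O(n^{-c}\tau).
\end{aligned}$$

The jets at $t$ and $-t$ are negatives of each other. Terms of odd total order in (E.2) thus cancel exactly on integration over $v$, before any frozen approximation is made. Put $D_o=\bar\kappa_1[\partial]+\frac16\bar\kappa_3[\partial^3]$. The remaining terms give
$$\begin{aligned}
P_0^T&=\big[\tfrac12\bar\kappa_{20}[\partial^2]\big],&
P_1^T&=\big[\tfrac12\bar\kappa_{21}[\partial^2]+\tfrac1{24}\bar\kappa_4[\partial^4]+\tfrac12D_o^2\big],\\
P_2^T&=\big[\tfrac12\bar\kappa_{22}[\partial^2]+\beta\,\partial_0D_o\big],\qquad&
P_3^T&=\big[\tfrac12\beta^2\partial_0^2\big].
\end{aligned}$$

*Step 4. Leading coefficients.* When $\iota=1$, Lemma B.1 shows that the $(0,0)$ entry of $\bar\kappa_{20}$ is $2\lambda$.

The linear part of $T_t$ contributes $f^{-1/2}I_2^{-3/2}I_3\mathbb E\zeta^3$ to the $(0,0,0)$ entry of $\bar\kappa_3$. The quadratic part contributes six times its value in the direction of the standardized influence function. That direction is $(fI_2)^{-1/2}k\zeta\mu_0$. By Lemma B.2, the value is
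$$f^{-1/2}I_2^{-3/2}(I_*\mathfrak g-\tfrac12I_3\mathbb E\zeta^3).$$
The total is $6\gamma$, and the degree rule gives (4). If $\gamma\equiv0$, each term of $D_o$ contains at most two factors $\partial_0$, so $\deg P_1^T\le d+4$. ∎

### E.2 The multiplier critical value

**Lemma E.2.** *There is a vector $\ell$, determined by the predictors and with $|\ell|=O(n^{-c}a)$, such that w.o.p.*
$$\hat u=u+R_n/\varkappa+\ell\cdot Z+O(n^{-c}\tau),\qquad R_n=h^{-p}\int_u^\infty E_n^*\varphi .$$
*Here $E_n^*$ has the form (3), with all degrees at most $d$.*

*Proof. Step 1. Representation of the multiplier field.* The multiplier field is
$$G_t^*=\varepsilon\sum_i\xi_i\langle v,\hat\Omega^{-1/2}\Upsilon(x,\hat\mu;W_i)\rangle.$$
Expand its integrand in the $\pi_j$ of degree at most $M$. On each cell, the variables $\varepsilon\sum_i\xi_i\pi_j(W_i)$ have conditional covariance $\hat\mu[\pi_j\pi_{j'}]$. This is the identity plus $\varepsilon$ times a linear function of $S$, since the products have degree at most $2M$.

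Take the symmetric square root of this matrix. Up to a negligible error, $G^*$ is represented as $e_t^*\cdot Z^*$, with $Z^*$ standard Gaussian and
$$e_t^*=e_t+e_t^0+\varepsilon M_tS+\tilde O(\varepsilon^2).$$
All terms are local, $M_t=\tilde O(1)$, and the bounds include derivatives in $t$. By Lemma B.1, the nonauxiliary part of $e_t^0$ is $\tilde O(\tau)$ and its auxiliary part is $\tilde O(a)$.

Proposition D.1 therefore applies conditionally to $\Delta_t^*=(e_t^*-e_t)\cdot z$, after truncation. Its bound on $\mathcal L_u$ and the auxiliary symmetry give
$$\mathcal L_u(\Delta^*)=\varepsilon\ell_1\cdot S+O(n^{-c}\tau),\qquad\|\ell_1\|_1=O(n^{-c}).$$

*Step 2. Its Kac–Rice integral.* The field $G^*$ has unit variance. Its Kac–Rice density is $\int_u^\infty\mathfrak q(w;0,C_t^*(\hat\mu))\,dw$, where the jet covariance $C_t^*$ is smooth in $\hat\mu$. Expand it to second order at $\bar\mu$ and integrate over $t$. The remainder is $\tilde O(\varepsilon^3)$.

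The constant term is described by Lemma B.1(3). The linear term is $\varepsilon\ell_2\cdot S$, where the coefficients of $\ell_2$ in each cell have norm $\tilde O(h^p)$. The quadratic term is a sum of $O(h^{-p})$ variables of size $\tilde O(\varepsilon^2h^p)$ with finite-range dependence. It is w.o.p. within $\tilde O(\varepsilon^2h^{p/2})$ of its mean.

Define $E_n^*$ from the frozen coefficients of the constant term, less that for $G$, and of this mean. These involve derivatives of $\mathfrak q$ only in $C$, so their degrees are at most $d$. We obtain
$$\Lambda_u[G^*]=\Lambda_u[G]+R_n+\varepsilon\ell_2\cdot S+O(n^{-c}\tau).$$

For $i=1,2$ we have $\ell_i\cdot S=O(n^{-c})$ and $\ell_i\cdot(S-Z)=O(n^{-c}\varepsilon)$ w.o.p. For $i=1$, this follows from the $\ell^1$ bound. For $i=2$, it follows from concentration over independent cells, since $S$ and $Z$ are centered.

*Step 3. Inversion.* Apply (D.3) to $\Delta^*-y$, for $|y|\le\tilde O(\tau)+O(n^{-c}a)$. Linearization gives
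$$\begin{aligned}\mathbb P^*(\sup G^*\le u+y)={}&(1-\alpha)(1+\varkappa y-R_n-\varepsilon\ell_2\cdot Z)\\&-y\mathcal L_u(1)+\varepsilon\ell_1\cdot Z+O(n^{-c}\tau),\end{aligned}$$
where $\mathbb P^*$ is conditional on the data. The left side is monotone in $y$, $\varkappa\asymp u$ and $\mathcal L_u(1)=O(n^{-c})$. Solving for the value $1-\alpha$ proves the lemma. ∎

## F Proofs of the main results

*Proof of Theorem 3.1 and Corollary 3.4.* Let $y=\tilde O(\tau)$ be deterministic. By Lemmas E.1 and E.2, the event $\{\sup T\le\hat u+y\}$ lies w.o.p. between the two events
$$\{\sup(G+\Delta)\le u+y+R_n/\varkappa+\ell\cdot Z\pm Cn^{-c}\tau\}.$$
Absorb the constant shifts into $\Delta$ and apply Proposition D.1. The linear functional and the term involving $\ell$ contribute $O(n^{-c}\tau)$. The exponent in (D.3) is
$$\varkappa y+R_n-h^{-p}\int_u^\infty E_n^T\varphi+O(n^{-c}\tau).$$
Put $E_n=E_n^T-E_n^*$. The subtraction does not affect (4). By (E.1),
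$$\mathbb P(\sup T\le\hat u+y)=(1-\alpha)\Big\{1+\varkappa y-h^{-p}\int_{u_h}^\infty E_n\varphi\Big\}+O(n^{-c}\tau).\tag{F.1}$$
The remainder is uniform over the retained designs, so we may integrate over the predictors. Taking $y=0$ proves Theorem 3.1.

For the corollary, take $y=\int_{u_h}^\infty E_n\varphi/\{P(u_h)\varphi(u_h)\}$. The two corrections in (F.1) then cancel. The estimated shift is within $O(n^{-c}\tau)$ of $y$ with probability $1-O(n^{-1})$. Since $n^{-1}\le h^p\tau$, monotonicity of the tube in its critical value completes the proof. ∎

*Proof of Theorem 3.2.* Parts 1 and 2 follow from (5), since $N^{-1}\asymp Nh^8\asymp h^4$. For Euclidean responses $\lambda=0$.

In part 3, isotropy makes $A$ and $V$ scalar. Geodesic reflection at $m(x)$ gives $\dot A=0$ and $\mathbb E[\zeta H]=0$. The average of $\lambda$ over $v$ is therefore $I_1\operatorname{tr}(A^{-1}A_2)/(qI_2)$.

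As $\varsigma\downarrow0$, $A$ tends to the identity and $A_2$ tends to $\frac12I_0\,\mathrm{Lap}\,H_{m(x)}(m(x'))$, uniformly in $x$. In constant curvature,
$$\operatorname{tr}H_o(y)=q-\tfrac13\kappa(q-1)d_{\mathcal Y}^2(o,y)+O(d_{\mathcal Y}^4(o,y)).$$
Also $\mathrm{Lap}\,d_{\mathcal Y}^2(m(x),m(x'))=2\|dm\|_{\rm HS}^2$. These identities give the limit.

If $\rho=1$ and $K_1=K_2$, then $k_b$ is a positive multiple of $k_1(s)(|s|^2-pI_0)$. For nonincreasing $K_1$, the functions $k_1(s)$ and $|s|^2$ have nonpositive covariance under the density $k_1$. Hence $\int k_1k_b\le0$ and $I_1\ge\int k_1^2>0$. ∎

*Proof of Corollary 3.3.* In part 1, linear independence makes the main term of (5) comparable to $L_h^3/N+L_hNh^{2r}$. An optimal sequence must therefore have $h\asymp(\log n/n)^{1/(p+r)}$.

Put $L=2p\log n/(p+r)$ and $h=(yL/n)^{1/(p+r)}$. The main term is asymptotic to
$$\tfrac12L^2(L/n)^{r/(p+r)}\,y^{-p/(p+r)}\langle(\gamma+y\beta)^2\rangle .$$
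Differentiation in $y$ gives the stated quadratic equation.

In part 2, the cross term $L_h^2h^4$ is $o(L_hh^2)$. Thus
$$|\mathrm{CE}_n|\asymp L_hh^2+L_h^3/N+L_hNh^8.$$
The first two terms balance at $h\asymp(\log^2n/n)^{1/(p+2)}$, where the third is negligible. ∎

## References

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chamandy, N., Worsley, K. J., Taylor, J. and Gosselin, F. (2008). Tilted Euler characteristic densities for central limit random fields, with application to "bubbles". *Ann. Statist.* 36.

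Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.

Davie, A. M. (2014). Pathwise approximation of stochastic differential equations using coupling. Preprint.

Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields* 89.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Kuriki, S. and Matsubara, T. (2023). Asymptotic expansion of the expected Minkowski functional for isotropic central limit random fields. *Adv. Appl. Probab.* 55.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

Li, L. and Wu, P. (2026). Variance inference beyond the sandwich for asymptotically linear estimators with second-order remainders. arXiv:2603.14561.

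Miyazaki, R. and Im, C. J. (2026). Inference for conditional Fréchet means via Riemannian robust bias correction. arXiv:2611.01857.

Neumann, M. H. and Polzehl, J. (1998). Simultaneous bootstrap confidence bands in nonparametric regression. *J. Nonparametr. Statist.* 9.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Taylor, J., Takemura, A. and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.* 33.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* 11.

*High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums.* arXiv:2612.33613.

*Satterthwaite-type approximation for suprema of Studentized empirical processes.* arXiv:2612.45061.

*Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments.* arXiv:2612.50355.
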